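# Joint Spectral Distribution and Brownian Monodromy for Hamiltonians with Invariant Disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the spectra of $H_0+s\varphi$ for all real $s$ at once. Here $H_0$ and $\varphi$ are $N\times N$ complex hermitian matrices whose joint density depends only on these spectra, as it does when they are independent and unitarily invariant. We find the joint distribution of the spectra for every $N$: the role of the Vandermonde determinant is played by a determinant of periods of the spectral curve. Given the spectra, the mean squared overlap between eigenvectors at two values of $s$ turns out to equal the probability that one level is continued analytically into the other along a Brownian excursion in the upper half of the $s$-plane. Both results extend to polynomial dependence on $s$.

&nbsp;

In 1993 Brézin and Zee [1] computed the correlation between the spectra of two $N\times N$ Hamiltonians $H_a=H_{0a}+s_a\varphi$, $a=1,2$, which share the disorder $\varphi$. Let the $H_a$ be centered and jointly Gaussian, with

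$$
\mathbb E\,(H_a)_{ij}(H_b)_{kl}=\frac{\delta_{il}\delta_{jk}}{N}\,\Sigma_{ab},\qquad 
\Sigma=\begin{pmatrix}\sigma^2&\rho^2\\ \rho^2&\tau^2\end{pmatrix},\qquad \rho^2=\sigma\tau e^{-u}. \tag{1}
$$

They found that the covariance of $\operatorname{tr}(z-H_1)^{-1}$ and $\operatorname{tr}(z'-H_2)^{-1}$ tends, for large $N$, to

$$
-\partial_z\partial_{z'}\log\left[1-\rho^2G_1(z)G_2(z')\right], \tag{2}
$$

where $G_1,G_2$ are the Stieltjes transforms of the two semicircle laws. After the energies are rescaled only $u$ remains, and they observed that it behaves like a time.

The two Hamiltonians lie on a line in matrix space, which is $H_0+s\varphi$ when $H_{01}=H_{02}=H_0$, and nothing singles out two points of this line. What is the distribution of the whole level diagram, that is, of the spectra for all $s$ together? And once the diagram is known, what does it say about the eigenvectors?

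We answer both questions exactly, at finite $N$, for complex hermitian matrices whose density is a function $w(P)$ of $P(x,s)=\det(x-H_0-s\varphi)$. Knowing $P$ is the same as knowing the level diagram. Its distribution will be shown to be

$$
C_N\,w(P)\,\Omega(P)\,dP,\qquad C_N=\frac{\pi^{(N-1)(N+2)/2}}{1!\,2!\cdots(N-1)!}, \tag{3}
$$

on the polynomials whose roots are real for real $s$. Here $\Omega$ is a determinant of periods of the curve $P=0$, defined in (7). For the unit eigenvectors $e_i(s)$ at two real values $s\ne t$ we will find

$$
\mathbb E\left[\,|e_i(s)^\dagger e_j(t)|^2\ \middle|\ P\,\right]=K_{ij}(s,t). \tag{4}
$$

The right side is the probability that level $i$, continued analytically along a Brownian excursion from $s$ to $t$ in the upper half plane, arrives at level $j$. The left side is the mean quantum transition probability for a sudden change of the disorder strength. Neither $\Omega$ nor $K$ depends on $w$.

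The exact joint laws that we know of concern few spectra. Weyl's formula [2] handles one, and the Itzykson–Zuber integral [3] handles two. Three points of the line give the probabilistic Horn problem [4], which Speyer [5] related to determinantal curves. More recently, the local statistics of two correlated Wigner matrices have been studied in [6]. Mean overlaps are known at large $N$, without conditioning on the diagram [7,8]. The complex level crossings of random pencils were studied in [9,10], and [10] contains numerical data on their monodromy for $N=3$. We have not found (3) or (4) in the literature.

Several of our tools are classical. Isospectral flows of matrix polynomials are Hamiltonian and linearize on the Jacobian of the spectral curve [11], and the hermitian families with a given curve form a real torus [12]. We rederive these facts in a form that fixes all normalizations, using boundary norms in the manner of Widom [13]. The closest result to (4) is due to Dubrovin [14]. He expresses the overlap for a single matrix polynomial through theta functions, and Fay's identity [15] relates that expression to the fundamental bidifferential of the curve. Our contribution is the law of the random curve and the identification of the conditional mean overlap with a monodromy probability. The proofs use no theta functions.

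We first fix the setting. Higher degree in $s$ costs nothing, so let $N\ge2$, $d\ge1$, and

$$
H(s)=\sum_{k=0}^dA_ks^k,\qquad P(x,s)=\det(x-H(s))=x^N+\sum_{j<N,\ dj+k\le dN}c_{jk}x^js^k, \tag{5}
$$

with $A_k$ complex hermitian. Put $dA=\prod_i dA_{ii}\prod_{i<j}d\operatorname{Re}A_{ij}\,d\operatorname{Im}A_{ij}$, $dH=\prod_k dA_k$ and $dP=\prod dc_{jk}$. For real $s$ the eigenvalues are $\lambda_1(s)\le\dots\le\lambda_N(s)$.

A *spectral ensemble* is a probability measure $w(P)\,dH$, with $w$ any nonnegative measurable function. We also allow $w(P)\,dA_0\cdots dA_{d-1}$ with $A_d$ fixed and of simple spectrum, which we call a *pinned* spectral ensemble.

The weight $\exp[-N\operatorname{tr}V_0(H_0)-N\operatorname{tr}V(\varphi)]$, of the "trace class" of [1], is spectral for $H_0+s\varphi$. The ensemble (1) with $u>0$ is spectral for $(1-s)H_1+sH_2$, because $\operatorname{tr}H(s)^2$ determines every $\operatorname{tr}H_aH_b$. A hermitian trigonometric polynomial of degree $m$ in a time or flux $\vartheta$, with weight $\exp[-N\int\operatorname{tr}V(H)\,d\vartheta]$, gives an example with $d=2m$: put $s=\tan(\vartheta/2)$ and multiply by $(1+s^2)^m$.

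For any real polynomial of the shape (5), let $P_\infty(x)=\lim_{s\to\infty}s^{-dN}P(s^dx,s)$. This equals $\det(x-A_d)$ when $P$ comes from $H$. Call $P$ *hyperbolic* if $P_\infty$, and $P(\cdot,s)$ for every real $s$, have $N$ distinct real roots. Call it *regular* if in addition the curve $P=0$ in $\mathbb C^2$ is nonsingular. We will see that $P$ is almost surely regular in our ensembles. Until then we fix a regular $P$. The finitely many values of $s$ at which $P(\cdot,s)$ has a multiple root are its *exceptional points*, and none of them is real.

The polynomial $P$ is irreducible. Indeed, the resultant in $x$ of two factors would grow like a positive power of $s$, and its zeros would give singular points. Adding $N$ points over $s=\infty$, with local coordinate $1/s$, therefore gives a connected compact Riemann surface. The differential $ds/P_x=-dx/P_s$ has neither zeros nor poles at finite points, and has order $d(N-1)-2$ at each infinite one. Hence the genus and a basis of holomorphic differentials are

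$$
g=\frac{(N-1)(dN-2)}2,\qquad \omega_\alpha=\frac{x^js^k\,ds}{P_x},\quad \alpha=(j,k),\quad dj+k\le d(N-1)-2. \tag{6}
$$

Let $X$ be the part of this surface over the closed upper half plane, including $\infty$. Its boundary is the level diagram, made of the points $q_j(t)=(\lambda_j(t),t)$ and the points at infinity. The $\omega_\alpha$ are real along $\partial X$. Complex conjugation exhibits the whole surface as the double of $X$. So $X$ is connected, has Euler characteristic $1-g$, and $H_1(X,\partial X;\mathbb Z)\cong\mathbb Z^g$. Choose a basis $\gamma_1,\dots,\gamma_g$, for instance $g$ arcs that cut $X$ into a disc, and define

$$
\Omega(P)=\left|\det\left(\operatorname{Im}\int_{\gamma_\beta}\omega_\alpha\right)\right|, \tag{7}
$$

with $\Omega=1$ if $g=0$. This is independent of the basis.

We have $\Omega\ne0$. Otherwise some nonzero real combination $\omega$ of the $\omega_\alpha$ would make $\operatorname{Im}\int^p\omega$ a single-valued harmonic function vanishing on $\partial X$, which is impossible. The vectors $(2\operatorname{Im}\int_\gamma\omega_\alpha)_\alpha$, with $\gamma\in H_1(X,\partial X;\mathbb Z)$, thus form a lattice $\Lambda$. The torus $T=\mathbb R^g/\Lambda$ has volume $2^g\Omega$.

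To define $K$, take an interior point $p=(x,s)$ of $X$ with $s$ not exceptional, and run a planar Brownian motion from $s$ until it reaches the real axis. Almost surely it misses the exceptional points, so $x$ can be continued along it. Let $K_j(p,t)$ be the probability, given that the path exits at $t$, that $x$ ends as $\lambda_j(t)$. The lifted path is a Brownian motion on $X$, so its exit law is harmonic measure. Therefore

$$
K_j(p,t)=\frac{\partial_n\Gamma(p,q_j(t))}{\partial_n\Gamma_0(s,t)},\qquad \Gamma_0(s,t)=\log\left|\frac{\bar s-t}{s-t}\right|. \tag{8}
$$

Here $\Gamma$ is the Dirichlet Green's function of $X$, normalized like $\Gamma_0$, and $\partial_n=\partial/\partial\operatorname{Im}t$.

For real $s\ne t$, let $K_{ij}(s,t)$ be the limit of $K_j(p,t)$ as $p\to q_i(s)$; we will show that it exists. By the Markov property at a small time, this limit is the probability that $i$ is carried to $j$ by the Brownian excursion from $s$ to $t$.

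Our first task is to attach a point of $T$ to each $H$ with characteristic polynomial $P$. The adjugate $\operatorname{Adj}(x-H(s))$ vanishes nowhere on the curve, since $P_x$ and $P_s$ would both vanish there. The kernel of $x-H(s)$ is therefore a holomorphic line bundle; near infinity one uses $s^{-d}(x-H(s))$. Every holomorphic line bundle on a noncompact Riemann surface is trivial [16]. So there is a nowhere vanishing eigenvector $\psi(p)\in\mathbb C^N$, holomorphic in a neighborhood of $X$. It is unique up to a holomorphic factor without zeros. Set

$$
\Theta_\alpha(H)=-\frac1\pi\int_{\partial X}\log\|\psi\|\ \omega_\alpha\qquad \text{modulo }\Lambda. \tag{9}
$$

Let $v$ be a real-valued, real analytic function on $\partial X$. Extend it harmonically and let $\eta$ be the conjugate differential of $dv$. The real part of $(dv+\mathrm i\eta)\wedge\omega_\alpha=0$, together with Stokes' theorem, gives

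$$
\frac1\pi\int_{\partial X}v\,\omega_\alpha=\frac1\pi\int_X\eta\wedge\operatorname{Im}\omega_\alpha=2\operatorname{Im}\int_\gamma\omega_\alpha. \tag{10}
$$

Here $\gamma\in H_1(X,\partial X;\mathbb R)$ is the Lefschetz dual of $\eta/2\pi$. Since $\Omega\ne0$, the vector (10) lies in $\Lambda$ exactly when $\gamma$ is integral. This means that the periods of $\eta$ lie in $2\pi\mathbb Z$, or equivalently that $v=\log|F|$ with $F$ holomorphic and without zeros on $X$. In particular, (9) does not depend on the choice of $\psi$. It is also unchanged when $H$ is conjugated by a constant unitary matrix.

Conversely, suppose that $H$ and $H'$ have the same $P$ and the same $\Theta$. By the criterion just proved we can arrange $\|\psi\|=\|\psi'\|$ on $\partial X$. Write the spectral projector of $H$ as

$$
\Pi(p)=\operatorname{Adj}(x-H(s))/P_x=\psi(p)\,\ell(p),
$$

with $\ell$ a row vector. Put $U(s)=\sum\psi'(p)\ell(p)$, summed over the points above $s$. Then $U\psi=\psi'$, and so $UH=H'U$.

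The differential $\ell\,ds$ is holomorphic at finite points, because $ds/P_x$ is. The sum over sheets of a holomorphic differential is holomorphic, so $U$ has no singularity at the exceptional points. It has none at infinity, where the spectrum of $s^{-d}H$ is simple. By symmetry the same holds for $U^{-1}$. On the real axis $U$ maps an orthogonal basis to an orthogonal basis with the same lengths, so it is unitary. The reflection $U(s)=(U(\bar s)^\dagger)^{-1}$ now extends it holomorphically to the Riemann sphere, and it is constant. Thus $P$ and $\Theta$ determine $H$ up to unitary conjugation.

We next show that every point of $T$ occurs. Fix $A_d=\operatorname{diag}(b_1,\dots,b_N)$, where $b_1<\dots<b_N$ are the roots of $P_\infty$. Let $\mathcal F_P$ be the set of $H$ with this leading coefficient and with characteristic polynomial $P$. It is compact, because $P$ determines $\operatorname{tr}H(s)^2$.

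It is also nonempty. Hanselka [17], extending the Helton–Vinnikov theorem [18], proved that a polynomial in $\mathbb R[x,s]$ which is monic in $x$, and has only real roots for each real $s$, is the characteristic polynomial of a symmetric matrix over $\mathbb R[s]$. Here $\operatorname{tr}H(s)^2=O(s^{2d})$ forces the degree of that matrix to be at most $d$, and its leading coefficient can then be diagonalized.

For a real function $h$ of $A_0,\dots,A_{d-1}$, define hermitian gradients by $\delta h=\sum_l\operatorname{tr}(\nabla_lh\,\delta A_l)$. Let $V_h$ be the vector field

$$
\dot H(s)=\mathrm i\Big[\sum_{l<d}s^{-l-1}\nabla_lh,\ H(s)\Big]_+, \tag{11}
$$

where $+$ denotes the polynomial part in $s$. Terms with $l\ge d$ would not contribute to this part. The field preserves hermiticity and $A_d$, and

$$
V_h\,h'=\mathrm i\sum_{k+l<d}\operatorname{tr}\left(A_{k+l+1}[\nabla_kh',\nabla_lh]\right)=-V_{h'}\,h. \tag{12}
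$$

Take $h=2\operatorname{Re}\,(\kappa P(y,t))$, where $\kappa,y\in\mathbb C$ and $t$ is a nonexceptional point with $\operatorname{Im}t>0$. Then $\mathrm i\nabla_lh=t^lR-\bar t^{\,l}R^\dagger$, where

$$
R=-\mathrm i\kappa\operatorname{Adj}(y-H(t))=r(H(t)),\qquad r(x)=-\mathrm i\kappa\,\frac{P(y,t)-P(x,t)}{y-x}.
$$

Since $R$ commutes with $H(t)$, equation (11) becomes

$$
\dot H=[M,H],\qquad M(s)=\frac R{s-t}-\frac{R^\dagger}{s-\bar t}. \tag{13}
$$

This flow conserves $P$, and by compactness it exists for all time. Let the eigenvector evolve by

$$
\dot\psi=(M-f)\psi,\qquad f(x,s)=\frac{r(x)}{s-t}\left(\frac{t-\bar t}{s-\bar t}\right)^{dN}. \tag{14}
$$

The vector $(H-x)\psi$ obeys the same linear equation, so it stays zero. The coefficients of (14) are holomorphic near $X$ except at the points $q=(x_q,t)$ above $t$. Near such a point we may replace $M-f$ by $(M-f)\Pi$, which is holomorphic because $(R-r(x_q))\Pi(q)=0$. Hence $\psi$ remains a holomorphic eigenvector without zeros.

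On $\partial X$ the matrix $M$ is antihermitian, so $\log\|\psi\|$ changes at the rate $-\operatorname{Re}f$. The residue theorem and Lagrange interpolation give, for $\alpha=(j,k)$,

$$
\dot\Theta_\alpha=\frac1\pi\operatorname{Re}\int_{\partial X}f\omega_\alpha
=2\operatorname{Re}\sum_q\frac{\mathrm i\,r(x_q)\,x_q^j\,t^k}{P_x(q)}
=2\operatorname{Re}\,(\kappa y^jt^k)=\frac{\partial h}{\partial c_\alpha}. \tag{15}
$$

The same argument applies to a finite sum of such $h$, on adding the corresponding $M$ and $f$. Up to constants, these sums exhaust the real linear functions of the $c_{jk}$, since a polynomial vanishing at all the allowed $(y,t)$ is zero. In particular, $V_{c_\alpha}$ conserves $P$ and translates $\Theta$ at unit speed in the direction $\alpha$. We conclude that

*for regular $P$, the map $\Theta$ is a bijection from the unitary conjugacy classes of families with characteristic polynomial $P$ onto $T$.*

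Composing the $g$ flows gives representatives $H$ and $\psi$ that depend smoothly on $\Theta\in\mathbb R^g$. For a conjugation invariant function $F(H)$, we write $\langle F\rangle_P$ for its uniform average over $T$.

Within $\mathcal F_P$, the fibers of $\Theta$ are the orbits of conjugation by $\operatorname{diag}(e^{\mathrm i\chi_1},\dots,e^{\mathrm i\chi_{N-1}},1)$. This action is free, since otherwise $H$ would split into blocks and $P$ would factor.

We are now ready to compute the Jacobian. Expand at $s=+\infty$:

$$
\lambda_i(s)=b_is^d+\sum_{k=0}^{d-1}a_{ik}s^k+\frac{m_i}s+\cdots,\qquad 
\Pi_i(s)=\sum_{l\ge0}\Pi_{il}s^{-l},\quad \Pi_{i0}=E_{ii}. \tag{16}
$$

Here $E_{ii}$ is a diagonal matrix unit, and $\sum m_i=0$ because $\sum\lambda_i$ is a polynomial.

Give $x^js^k$ the weight $dj+k$. For $1\le l\le d+1$, the part of weight $dN-l$ in $P=\prod(x-\lambda_i)$, evaluated at $s=1$, is

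$$
-\sum_i\epsilon_i\prod_{j\ne i}(x-b_j)
$$

plus terms involving only earlier coefficients of (16). Here $\epsilon_i$ is the coefficient of $s^{d-l}$ in $\lambda_i$. This linear map of $\epsilon$ has determinant $\pm\Delta$, where $\Delta=\prod_{i<j}(b_j-b_i)$. For $l=d+1$ the constraint $\sum m_i=0$ removes the coefficient of $x^{N-1}$, and the determinant in $m_1,\dots,m_{N-1}$ is still $\pm\Delta$. The coefficients of lower weight are exactly the $c_\alpha$ indexed in (6). Thus $(b,a,m,c_\alpha)$ are coordinates for $P$, and

$$
dP=\Delta\,db\ d'P,\qquad d'P=\Delta^{d+1}\,da\,\prod_{i<N}dm_i\prod_\alpha dc_\alpha, \tag{17}
$$

where $d'P$ omits the coefficients of $P_\infty$.

From $\delta\lambda_i=\operatorname{tr}(\Pi_i\,\delta H)$ we read off $\nabla_la_{ik}=\Pi_{i,l-k}$, which is zero for $l<k$, and $\nabla_lm_i=\Pi_{i,l+1}$. This has three consequences.

First, $a_{ik}-(A_k)_{ii}$ depends only on the $A_l$ with $l>k$. Hence $dA_0\cdots dA_{d-1}=da\,d\xi$, where $\xi\in\mathbb R^{2n}$ lists the real and imaginary parts of the entries above the diagonal, and

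$$
n=dN(N-1)/2=g+N-1.
$$

Second, for $h=a_{ik}$ the sum in (11) may be replaced by $s^{-k-1}\Pi_i(s)$, which commutes with $H$. So $V_{a_{ik}}=0$, and by (12) every $V_h$ conserves $a$. At fixed $a$ we then have $V_h=J\,\nabla_\xi h$, with the antisymmetric matrix $J_{\xi\xi'}=V_{\xi'}\xi$.

Third, for $h=m_i$ the sum may be replaced by $\Pi_i(s)-E_{ii}$. So $V_{m_i}$ is the diagonal conjugation $\dot H=-\mathrm i[E_{ii},H]$, of period $2\pi$.

By (11), the block of $J$ that couples $A_k$ to $A_l$ vanishes for $k+l\ge d$. For $k+l=d-1$ it consists of the $2\times2$ blocks $\pm\frac12(b_j-b_i)\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, one for each $i<j$. Therefore

$$
(\det J)^{1/2}=2^{-n}\Delta^d .
$$

Let $h_1,\dots,h_n$ be the functions $c_\alpha$ and $m_1,\dots,m_{N-1}$. At fixed $a$, their common level set is $\mathcal F_P$, and the fields $V_{h_i}$ conserve all of them. These fields are linearly independent at each point of $\mathcal F_P$. To see this, note that the flows (13) commute with diagonal conjugations. A combination that vanishes at a point must leave $\Theta$ fixed, so by (15) it contains no $V_{c_\alpha}$. It then contains no $V_{m_i}$ either, because the diagonal action is free. It follows that the $dh_i$ are independent and that $\mathcal F_P$ is a manifold.

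At a point of $\mathcal F_P$ choose covectors $\zeta_i$ with $\zeta_i(V_{h_j})=\delta_{ij}$. Let $Z$ be the matrix with rows $dh_1,\dots,dh_n,\zeta_1,\dots,\zeta_n$. Then

$$
ZJZ^{\mathsf T}=\begin{pmatrix}0&-1\\1&*\end{pmatrix},
$$

so $|\det Z|^{-1}=(\det J)^{1/2}$. By the coarea formula, over regular polynomials,

$$
d\xi=2^{-n}\Delta^d\ dh_1\cdots dh_n\ d\nu_P, \tag{18}
$$

where $\nu_P$ is the measure on $\mathcal F_P$ that gives the frame $(V_{h_i})$ unit volume. The map $\Theta$ is affine in the local coordinates given by the flow times. By (15) and the description of its fibers, it sends $\nu_P$ to $(2\pi)^{N-1}d\Theta$. The total mass of $\nu_P$ is thus $(2\pi)^{N-1}2^g\Omega=2^n\pi^{N-1}\Omega$.

It remains to check that the nonregular case is negligible, for each fixed $b$. Hermitian matrices with a multiple eigenvalue form a semialgebraic set of codimension three. For each real $s$ the affine map $H\mapsto H(s)$ is onto. So the $H$ with nonhyperbolic $P$ have codimension at least two.

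Among polynomials with the given $P_\infty$, those with a singular curve form a null set. Indeed, a polynomial has finitely many critical values, so only finitely many values of $c_{00}$ are bad when the other coefficients are fixed. Hyperbolicity is an open condition, and therefore a regular $P$ exists. The polynomial map $H\mapsto P$ has full rank on its nonempty fiber $\mathcal F_P$, hence almost everywhere. Preimages of null sets are therefore null, and almost every $H$ has a regular $P$.

Combining (17) and (18), we obtain, for every conjugation invariant measurable $F\ge0$,

$$
\int F\,dA_0\cdots dA_{d-1}=\frac{\pi^{N-1}}\Delta\int_{\rm regular}\langle F\rangle_P\,\Omega(P)\,d'P. \tag{19}
$$

Weyl's formula replaces $dA_d$ by $\pi^{N(N-1)/2}\Delta^2\,db/(1!\cdots(N-1)!)$ on $b_1<\dots<b_N$. All powers of $\Delta$ cancel, leaving

$$
\int F(H)\,dH=C_N\int_{\rm regular}\langle F\rangle_P\,\Omega(P)\,dP. \tag{20}
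$$

This proves our first result.

*In every spectral ensemble $w(P)\,dH$, for all $N\ge2$ and $d\ge1$, the polynomial $P$ is almost surely regular and has the law (3) on the regular polynomials. In a pinned spectral ensemble the same holds with the law $\pi^{N-1}\Delta^{-1}w\,\Omega\,d'P$. In both cases $\Theta$ is uniform on $T$ given $P$, so that $\mathbb E[F\,|\,P]=\langle F\rangle_P$ for conjugation invariant $F\ge0$.*

We turn to the eigenvectors. The idea is to find a function on $T$ whose derivative along (13) is the difference between an overlap and a Green's function. Fix an interior point $p=(x,s)$ of $X$ and let

$$
\Phi(H)=\log\|\psi(p)\|-v(p),
$$

where $v$ is the harmonic function equal to $\log\|\psi\|$ on $\partial X$. A holomorphic factor in $\psi$ changes both terms by the same amount. So $\Phi$ is a well defined continuous function on $T$.

Let $q=(y,t)$ be another interior point, with $t\ne s$ not exceptional, and use these $y,t$ in (13). Then $R=\beta\,\Pi(q)$, where $\beta=-\mathrm i\kappa P_x(q)$ is an arbitrary complex number. The function $f$ has a single pole on $X$, at $q$, with principal part $\beta/(s-t)$.

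Subtract from $\operatorname{Re}f$ the harmonic function with the same boundary values. The result is $2\operatorname{Re}[\beta\,\partial_t\Gamma(\cdot,q)]$, where $\partial_t$ is the Wirtinger derivative, because both functions vanish on $\partial X$, are harmonic away from $q$, and have the same singularity there. Now put

$$
W(p,q)=\frac{\psi(p)^\dagger\,\Pi(q)\,\psi(p)}{\|\psi(p)\|^2}.
$$

From (13),

$$
\operatorname{Re}\frac{\psi^\dagger M\psi}{\|\psi\|^2}
=\operatorname{Re}\left[\beta W\left(\frac1{s-t}-\frac1{\bar s-t}\right)\right]
=2\operatorname{Re}\left[\beta W\,\partial_t\Gamma_0(s,t)\right].
$$

Equation (14) therefore gives

$$
\dot\Phi=2\operatorname{Re}\left\{\beta\left[W(p,q)\,\partial_t\Gamma_0(s,t)-\partial_t\Gamma(p,q)\right]\right\}. \tag{21}
$$

By (15) the flow is a translation of $T$, so $\langle\dot\Phi\rangle_P=0$. Since $\beta$ is arbitrary,

$$
\langle W(p,q)\rangle_P=\frac{\partial_t\Gamma(p,q)}{\partial_t\Gamma_0(s,t)}. \tag{22}
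$$

Let $q$ tend to a boundary point $q_j(t)$. Then $\Pi(q)\to e_j(t)e_j(t)^\dagger$, uniformly on the compact set $\mathcal F_P$. Both Green's functions are smooth up to the boundary and vanish there, so $\partial_t$ becomes $-\frac{\mathrm i}2\partial_n$. Comparison with (8) yields

$$
\left\langle\frac{|e_j(t)^\dagger\psi(p)|^2}{\|\psi(p)\|^2}\right\rangle_P=K_j(p,t). \tag{23}
$$

The left side is continuous in $p$ on all of $X$. The limit defining $K_{ij}$ therefore exists, and we have our second result.

*For every regular $P$ and all real $s\ne t$, the average of $|e_i(s)^\dagger e_j(t)|^2$ over $T$ equals $K_{ij}(s,t)$. Consequently (4) holds in every spectral ensemble, pinned or not, for all $N\ge2$ and $d\ge1$.*

Several special cases deserve mention.

Case (A) is that of few levels, with $d=1$. For $N=2$ the genus is zero, and (20) says that $dH$ is sent to $\pi^2dP$. This can be checked with Pauli matrices: for two vectors in $\mathbb R^3$, the image of $d^3v\,d^3v'$ under $(|v|^2,2v\cdot v',|v'|^2)$ is $\pi^2$ times Lebesgue measure on its range. The torus is a point, so the overlap equals $K_{ij}$ for each regular pencil, with no averaging. For $N=3$ the genus is one and $\Omega$ is a complete elliptic integral.

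In case (B), $H_0$ is deterministic with simple spectrum, and $\varphi$ has any unitarily invariant density. Then $s'H_0-\varphi$ is a pinned spectral ensemble in the variable $s'$. It is proportional to $H_0+s\varphi$ for $s=-1/s'$, and this change of variable preserves the upper half plane and Brownian paths. Apply (23) with $t=0$ and let $p$ tend to a point above $s'=\infty$. Each eigenvector of $\varphi$ is uniformly distributed, up to a phase, so its mean squared overlap with an eigenvector of $H_0$ is $1/N$. Hence, *averaged over the disorder, each level of $H_0$, continued along a Brownian excursion from $s=0$ to $s=\infty$, reaches each level of $\varphi$ with probability exactly $1/N$.*

Case (C) concerns complex strengths. Let $p$ tend to a finite boundary point in (22), keeping $q$ inside. The numerator and denominator both vanish, and their ratio tends to that of their $\bar s$ derivatives. Thus

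$$
\left\langle\operatorname{tr}\Pi(p)^\dagger\Pi(q)\right\rangle_P=2(\bar s-t)^2\,\partial_{\bar s}\partial_t\Gamma(p,q).
$$

Both sides are antiholomorphic in $p$ away from the exceptional points, so the equality extends to the interior. The Bergman kernel of $X$, in the coordinates $s,t$, is $\mathcal K=-\frac2\pi\partial_{\bar s}\partial_t\Gamma$ [19]. Setting $p=q$ gives

$$
\left\langle\operatorname{tr}\Pi(q)^\dagger\Pi(q)\right\rangle_P=4\pi(\operatorname{Im}t)^2\,\mathcal K(q,q). \tag{24}
$$

The left side is the conditional mean of the squared condition number of the eigenvalue $y$ of $H(t)$. For independent GUE matrices of equal variance and $t=\mathrm i$, that condition number squared is the diagonal overlap of the Ginibre ensemble [20].

Case (D) is the Gaussian ensemble (1) at large $N$, with $\sigma$, $\tau$ and $0<u<\infty$ fixed and $H(s)=(1-s)H_1+sH_2$. For one sample of the matrices, pick a level $\mu$ of $H_1$ uniformly and continue it along an excursion from $0$ to $1$, arriving at a level $\nu$ of $H_2$. By (4), the moments of the pair $(\mu,\nu)$ are

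$$
\frac1N\sum_{i,j}K_{ij}(0,1)\,\lambda_i(0)^k\lambda_j(1)^l=\mathbb E\left[\tfrac1N\operatorname{tr}H_1^kH_2^l\ \middle|\ P\right].
$$

The normalized traces converge in $L^2$ to the moments of a semicircular pair with covariance $\Sigma$ [21]. In terms of Chebyshev polynomials of the second kind, this says that

$$
\tfrac1N\operatorname{tr}U_k(H_1/2\sigma)\,U_l(H_2/2\tau)\to\delta_{kl}e^{-ku}.
$$

Conditional expectation contracts $L^2$, so the moments of $(\mu,\nu)$ have the same limits. These are the moments of the compactly supported measure with density $\sum_ke^{-ku}U_k(\mu/2\sigma)U_k(\nu/2\tau)$ relative to the product of the two semicircle laws. Put $\mu=2\sigma\sin\theta$ and $\nu=2\tau\sin\phi$, with $|\theta|,|\phi|\le\pi/2$, and sum the series. We find that *the law of $(\mu,\nu)$ for a single sample converges weakly, in probability, to*

$$
\frac{e^{2u}-1}{\pi^2}\ \frac{\cos^2\theta\,\cos^2\phi\ \,d\theta\,d\phi}{[\cosh u-\cos(\theta-\phi)]\,[\cosh u+\cos(\theta+\phi)]}. \tag{25}
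$$

As a law of overlaps (25) is known [7,8]; what is new is that it also governs the monodromy. Since $(z-\mu)^{-1}=\sum_k\sigma^kG_1(z)^{k+1}U_k(\mu/2\sigma)$, the double Stieltjes transform of (25) is

$$
S(z,z')=\frac{G_1(z)G_2(z')}{1-\rho^2G_1(z)G_2(z')}.
$$

The correlation (2) is exactly $\partial_z\partial_{z'}\log S$. Moreover, the transition operator of (25) multiplies $U_k$ by $e^{-ku}$, so these operators form a Markov semigroup. The "time" $u$ of [1] is thus the time parameter of the limiting random exchange of levels under analytic continuation.

The hypotheses mark the limits of these results. We used complex hermitian matrices and a weight that is constant on each torus. Real symmetric ensembles and the non-Gaussian Wigner class are not covered, and we do not know whether (25) holds for them. Equation (4) gives the fate of one level, not the law of the whole monodromy permutation. We also make no claim about the conjecture of [1] that the particular form (2) persists in the trace class.

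To summarize, the trace class has two exactly universal features at every finite $N$. The joint law of all the spectra of $H_0+s\varphi$ is the weight multiplied by one period determinant, whatever the potentials. Given those spectra, the mean transition probabilities between two disorder strengths do not depend on the potentials at all, and they are the probabilities with which a Brownian path exchanges the levels.
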